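\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\wm}{\widetilde m}

\begin{document}

\title[SBGD as a global optimizer]{Swarm-Based Gradient Descent as a Global Optimizer:\\ Polynomial Bounds on Rough Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Swarm-Based Gradient Descent (SBGD) of Lu, Tadmor and Zenginoglu is deterministic and never moves uphill, yet in experiments it finds remote global minima. We prove a global guarantee for the unmodified iteration. Take a smooth loss whose Gaussian blur is a broad, strongly convex funnel, and perturb it by a weak, frozen random field. In high dimension, polynomially many agents then reach the global minimum in polynomially many steps, up to an explicit error set by the ripples of the loss. On a perturbed Rastrigin function, the barycenter of the swarm moreover locates the minimizer of the unperturbed function in every coordinate. Without communication, the same agents make almost no progress, however many there are. Finally, we construct losses on which SBGD needs exponentially fewer agents than every rule that assigns masses without communication.
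\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Gradient descent with a backtracking line search is a local method: on a landscape with many wells, it usually ends near its starting point. Lu, Tadmor and Zenginoglu \cite{LTZ} proposed to run many such descents together. Agents pass mass to the lowest among them, and a light agent is asked for less descent in its line search. In their experiments this swarm finds minimizers far outside its initial region, where non-communicating agents fail. Their analysis, however, concerns convergence to critical points. Three questions are left open. Does SBGD optimize globally? Must the number of agents grow exponentially with the dimension $d$? And what does communication contribute?

\medskip\noindent
We address these questions by smoothed analysis \cite{ST}. The loss is $F=F_0+\sigma\xi$, where $F_0$ is a given smooth function and $\xi$ is a stationary Gaussian field. The field is drawn once, and SBGD runs deterministically on $F$.

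Our main result, Theorem \ref{thm:main}, says that the swarm descends a \emph{Gaussian blur} of $F_0$, a function that it never evaluates. With polynomially many agents and steps, it reaches an approximate critical point of the blur. If the blur is strongly convex, this is an approximate global minimizer of $F$. The ripples removed by the blur need not be periodic, separable or random.

The Rastrigin benchmark shows what is gained (Theorem \ref{thm:rast}). We consider an instance with $d^{\Omega(d)}$ local minima and a remote minimizer, under a perturbation whose Hessian tends to zero in the relevant region. Every non-communicating agent keeps an excess loss of order $d^{17/15}$ forever. SBGD reduces the excess to $O(d\log^4d)$, and its barycenter locates the unperturbed minimizer up to $o(1)$ in each coordinate.

In these results the role of communication is to make almost all agents light. It can do more. Theorem \ref{thm:maze} gives an exponential separation between SBGD and \emph{every} non-communicating rule for the masses.

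\medskip\noindent
We recall the closest earlier work. The random descent version of SBGD \cite{TZ} also has a local theory. Global convergence is proved in \cite{DGLT} after adding Brownian motion, through a mean-field limit and without a polynomial bound in $d$. Blurring a loss is the basis of graduated optimization \cite{HLS}. The idea that noisy gradient steps see a convolved loss is due to Kleinberg, Li and Yuan \cite{KLY}; see also \cite{VS}. There the noise is redrawn at each step, and the loss may increase. Kong and Tao \cite{KT} showed that fine ripples act as noise for deterministic steps of fixed size. They study invariant measures as the wavelength tends to zero, and give no convergence time for the deterministic map. Sequential conditioning of a Gaussian loss along the path of an algorithm is used in \cite{BD}, and smoothed complexity of convex gradient descent is studied in \cite{CC}. To our knowledge, no global guarantee was known for SBGD itself.

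\medskip\noindent
Section \ref{sec:alg} recalls the method, and Section \ref{sec:model} describes the landscapes. The scope and limits of the results are discussed in Section \ref{sec:outlook}. Section \ref{sec:conv} proves the main theorem. Sections \ref{sec:rast} and \ref{sec:maze} contain the two comparisons with non-communicating agents.

\section{The SBGD algorithm}\label{sec:alg}

Fix $\lambda,\gamma\in(0,1)$ and $h_0,p,q>0$. The method has three components.

\begin{itemize}
\item {\bf Agents.} There are $N$ agents with positions $x_i^n\in\R^d$ and masses $m_i^n$. The initial positions are independent with law $\rho_0$, and $m_i^0=1/N$.

\item {\bf Communication.} Let $F^n_{\min}$ and $F^n_{\max}$ be the extreme heights at iteration $n$. A lowest agent is the \emph{leader}. Agent $i$ gives the leader the fraction $(\eta_i^n)^p$ of its mass, where
\[
\eta_i^n=\frac{F(x_i^n)-F^n_{\min}}{F^n_{\max}-F^n_{\min}}\qquad(0/0:=0).
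\]
One highest agent other than the leader is removed, and any mass it has left goes to the leader. The relative masses are then $\wm_i=m_i^{n+1}/\max_jm_j^{n+1}$.

\item {\bf Time stepping.} An agent at $x$ moves to $x-h\nabla F(x)$, where $h$ is the largest of $h_0,\gamma h_0,\gamma^2h_0,\dots$ such that
\begin{equation}\label{eq:armijo}
F(x-h\nabla F(x))\le F(x)-\lambda' h|\nabla F(x)|^2 .
\end{equation}
Agent $i$ uses the descent constant $\lambda'=\lambda\wm_i^{\,q}$.
\end{itemize}

This is the iteration \cite[(2.1)]{LTZ}, with ties broken so that one agent is removed at a time. As in the analysis there, we do not use the tolerances of the implementation. Note that $F^n_{\min}$ never increases.

The non-communicating method of \cite{LTZ}, called GD(BT), uses $\lambda'=\lambda$. The trajectory obtained with $\lambda'=0$ will be called the \emph{massless orbit}.

\subsection{What communication does}
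Mass flows only to leaders, and there are few of them. Hence in a large swarm almost everyone is light.

\begin{lemma}\label{lem:mass}
Let $S=\sum_i(\eta_i^0)^p$. An agent that is not the leader in any of the iterations $0,\dots,n$ has relative mass at most $(n+1)/S$ at iteration $n$.
\end{lemma}

\begin{proof}
Its mass is at most $1/N$. The first leader receives $S/N$, and the total mass of present and past leaders never decreases. There are at most $n+1$ of them, so one has mass at least $S/(N(n+1))$.
\end{proof}

\section{Rough landscapes: blur and disorder}\label{sec:model}

\subsection{The blur}
Let $\zeta$ denote a standard Gaussian vector. For $\tau>0$, split $F_0\in C^2(\R^d)$ into its \emph{blur} and its \emph{ripple},
\[
f(x)=\E F_0(x+\tau\zeta),\qquad g=F_0-f .
\]
The scale $\tau$ appears only in the analysis. We assume
\begin{equation}\label{A1}
\inf f>-\infty,\qquad \|\nabla^2F_0\|\le L,\qquad \|\nabla^2f\|\le\beta,\qquad |\nabla g|\le G,\qquad 0<\beta\le L. \tag{A1}
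\end{equation}
The case of interest is $\beta\ll L$.

\subsection{The disorder}
Fix an even, smooth, positive definite function $c$ on $\R$, supported in $[-4,4]$, with $c(0)=1$ and $c''(0)=-1$. The autocorrelation of a suitable bump has these properties. Divide the coordinates into $b$ blocks $I$, each of size between $k$ and $2k$. Let $\xi(x)=\sum_I\xi_I(x_I)$, where the $\xi_I$ are independent, smooth, centered Gaussian fields with
\[
\E\,\xi_I(x_I)\xi_I(y_I)=\prod_{i\in I}c(x_i-y_i).
\]
At each point, $\xi(x)\sim N(0,b)$ and $\nabla\xi(x)\sim N(0,\mathrm{Id})$ are independent. The loss is
\[
F=F_0+\sigma\xi,
\]
with $\xi$ independent of the initial positions. One may take a single block. Blocks of logarithmic size give a perturbation that is uniformly small in every coordinate.

\subsection{Parameters and initial data}
We require
\begin{equation}\label{A2}
\tau\ge\frac9{1-\gamma},\qquad \frac\tau\sigma\le\min\Big\{h_0,\frac\gamma{4\beta}\Big\}. \tag{A2}
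\end{equation}
Thus steps of size $\tau/\sigma$ are available to the line search and are stable for the blur.

Let $\rho_0$ have bounded support, and put $\Delta=\sup_{\operatorname{supp}\rho_0}f-\inf f$. The size of the problem is measured by any number
\[
M\ge\max\Big\{d,\,L,\,G,\,\tau,\,h_0,\,\sigma,\,1/\sigma,\,\Delta,\,\sup_{\operatorname{supp}\rho_0}|x|\Big\},\qquad \ell:=\log M .
\]
Constants $C$ depend only on $\gamma,p,q$ and the function $c$, and $M$ is assumed to exceed a large such constant. The errors in gradient and in height will be $\eps$ and $a$, where
\begin{equation}\label{eq:eps}
\Gamma=G+\sigma\sqrt d,\qquad \eps^2=\frac{\beta\tau}\sigma\Gamma^2+\sigma\Gamma\sqrt\ell+L^2\tau^2\ell,\qquad a=\frac\tau\sigma\eps^2 .
\end{equation}
Call a point $x$ \emph{typical} if
\[
|g(x)|\le10a,\qquad |\langle\nabla g(x),\nabla f(x)\rangle|\le50\eps\big(|\nabla f(x)|+\eps\big).
\]
Our last assumption is
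\begin{equation}\label{A3}
k\ge100\ell,\qquad \rho_0(\text{typical points})\ge\tfrac12,\qquad \rho_0(Q)\le\tfrac12\ \text{ for all cubes } Q=x+[-4,4]^d. \tag{A3}
\end{equation}
By Lemma \ref{lem:typ} below, the conditions on $\rho_0$ hold for a Gaussian of width at least $\tau$, truncated far in its tail. Its center is arbitrary. In particular, $\rho_0$ need not give any weight to the vicinity of a minimizer.

\section{A general outlook}\label{sec:outlook}

Three comments delimit the results.

\smallskip
\paragraph{$\cdot$ \bf The perturbation}
For general $F_0$, some perturbation is needed. A shallow paraboloid can be flattened on a ball of radius $O(\sqrt d)$ that receives the first step of every agent. This stops the swarm, while a blur with large $\tau$ barely changes. Our results do not cover the unperturbed Rastrigin function.

\smallskip
\paragraph{$\cdot$ \bf The dimension}
High dimension is what makes the proof work. The ripple may have a gradient of length $\sqrt d$, but its component along any given direction is usually much smaller. We have not optimized the exponents, and the bounds say nothing quantitative about the experiments in $d\le20$.

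\smallskip
\paragraph{$\cdot$ \bf Lightness versus information}
The proof shows that the successful agents follow their massless orbits exactly. Hence on these landscapes independent agents with $\lambda=0$ would do equally well. That communication can also carry useful information is shown only in Section \ref{sec:maze}, on landscapes built for the purpose.

\section{Convergence and error analysis}\label{sec:conv}

We use Gaussian concentration \cite{BLM}: if $\varphi$ is $K$-Lipschitz, then
\[
\PP(|\varphi(\zeta)-\E\varphi(\zeta)|>Kt)\le2e^{-t^2/2}.
\]
With $t=10\sqrt\ell$ the bound is $2M^{-50}$. Also $\PP(|\zeta|>2\sqrt d)\le e^{-d/2}\le M^{-50}$. From \eqref{A2}, \eqref{eq:eps} and $d\ge\ell$ we have
\begin{equation}\label{eq:elem}
\beta\tau\sqrt d,\ \sigma\sqrt\ell,\ L\tau\sqrt\ell\ \le\eps,\qquad \beta\tau G\sqrt d\le\eps^2,\qquad \beta\tau^2d+\tau\Gamma\sqrt\ell\le a\le M^6 .
\end{equation}

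\begin{lemma}\label{lem:typ}
If $m\in\R^d$ and $t\ge\tau$, then $Y=m+t\zeta$ is typical with probability at least $1-5M^{-50}$.
\end{lemma}

\begin{proof}
By conditioning on an independent Gaussian summand, we may take $t=\tau$. Then $\E F_0(Y)=f(m)$ and $\E\nabla F_0(Y)=\nabla f(m)$. Therefore
\[
|\E g(Y)|=|f(m)-\E f(Y)|\le\tfrac12\beta\tau^2d,\qquad |\E\nabla g(Y)|\le\beta\tau\sqrt d\le\eps .
\]
The function $g$ is $G$-Lipschitz, and $\nabla g$ is $2L$-Lipschitz. Outside an event of probability $5M^{-50}$, we thus have $|\zeta|\le2\sqrt d$ and
\[
|g(Y)|\le\tfrac12\beta\tau^2d+10\tau G\sqrt\ell\le10a,\qquad |\langle\nabla g(Y),\nabla f(m)\rangle|\le21\eps|\nabla f(m)| .
\]
Since $|\nabla f(Y)-\nabla f(m)|\le2\beta\tau\sqrt d$, it follows from \eqref{eq:elem} that
\[
|\langle\nabla g(Y),\nabla f(Y)\rangle|\le21\eps\big(|\nabla f(Y)|+2\eps\big)+2\eps^2 .\qedhere
\]
\end{proof}

\subsection{Size and independence of the disorder}

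\begin{lemma}\label{lem:size}
With probability at least $1-M^{-5}$, for all $x$, all blocks $I$ and all $|\alpha|\le2$,
\begin{equation}\label{eq:size}
|\partial^\alpha\xi_I(x_I)|\le C\sqrt{k\log(M+|x|)} .
\end{equation}
In particular, $|\xi(x)|\le Cd\sqrt{\log(M+|x|)/\ell}$.
\end{lemma}

\begin{proof}
The spectral measure of $\xi_I$ is a product of copies of one symmetric measure with finite moments. Hence $u=\partial^\alpha\xi_I$ satisfies $\E u(x)^2\le C$ and $\E(u(x)-u(y))^2\le C|x-y|^2$, uniformly in $k$. On a unit cube, Dudley's entropy bound gives $\E\sup|u|\le C\sqrt{k\log 2k}$. By the Borell--TIS inequality, $\sup|u|$ exceeds this by $t$ with probability at most $2e^{-t^2/C}$; see \cite{AT} for both facts. For the cube at $z\in\mathbb Z^I$, let $t^2$ be a large multiple of $k\log(M+|z|)$, and sum over $z$, $I$ and $\alpha$. The last assertion follows from $bk\le d$.
\end{proof}

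Call $x$ and $y$ \emph{separated} if every block contains an index $i$ with $|x_i-y_i|\ge4$. Values and gradients of $\xi$ at separated points are uncorrelated. Suppose that the coordinates of $x-y$ are independent, with densities at most $1/(8e)$. Then
\begin{equation}\label{eq:sep}
\PP(x,y\text{ are not separated})\le de^{-k}\le M^{-99}.
\end{equation}
This applies when $x-y\sim N(m,t^2\mathrm{Id})$ with $t\ge9$. The next fact is standard; compare \cite{BD}.

\begin{lemma}\label{lem:fresh}
Reveal values or gradients of $\xi$ one at a time, at points chosen on the basis of the earlier answers. Suppose that the current point is separated from every other point used so far, and that the requested quantity has not yet been revealed. Then, given the past, the answer has its unconditional law.
\end{lemma}

\begin{proof}
By induction, the law of $\xi$ given the past is the Gaussian law conditioned on the revealed functionals, with their points regarded as fixed. Indeed, under this law the next point is deterministic, so the next conditioning is again on a fixed linear functional. A functional uncorrelated with all those revealed keeps its law.
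\end{proof}

\subsection{Descent of a massless agent}
Let $h_{(1)}>\dots>h_{(J)}$ be the trial steps that are at least $\tau/\sigma$. By \eqref{A2}, we have $1\le J\le C\ell$ and $h_{(J)}\le\tau/(\gamma\sigma)$. Set
\begin{equation}\label{eq:T}
T=\Big\lceil\frac{8J(\Delta+40a)}{\sigma\sqrt b}+100\ell\Big\rceil,\qquad\text{so that}\quad (T+1)J\le M^8 .
\end{equation}

\begin{proposition}\label{prop:massless}
Let $x^0\in\operatorname{supp}\rho_0$ be typical, and let $(x^n)$ be its massless orbit. With probability at least $1-M^{-11}$ there is $n\le T$ such that
\begin{equation}\label{eq:target}
|\nabla f(x^n)|\le200\eps/\sqrt\gamma,\qquad |F(x^n)-f(x^n)|\le20a,
\end{equation}
and all earlier steps satisfy \eqref{eq:armijo} with $\lambda'=M^{-30}$.
\end{proposition}

Two difficulties have to be met. First, a short step would bring the agent to a point where the disorder is no longer independent of the past. We show that the line search never goes below $h_{(J)}$. Second, a massless agent takes the longest admissible step, which may gain almost nothing. We show that the random heights make this unlikely.

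\begin{proof}
\emph{Step 1: revealing the disorder.} We first reveal $\xi(x^0)$. At stage $n$ we reveal $\zeta^n=\nabla\xi(x^n)$, and then the values of $\xi$ at all the trial points
\[
y_j=x^n-h_{(j)}\nabla F_0(x^n)-h_{(j)}\sigma\zeta^n,\qquad 1\le j\le J .
\]
We stop as soon as $|\nabla f(x^n)|\le200\eps/\sqrt\gamma$, or one of the following \emph{accidents} occurs:
\begin{enumerate}
\item[(a)] $|\zeta^n|>2\sqrt d$, or $|\langle\zeta^n,\nabla f(x^n)\rangle|>10\sqrt\ell\,|\nabla f(x^n)|$;
\item[(b)] some $y_j$ is not typical;
\item[(c)] some $y_j$ is not separated from another $y_{j'}$, or from a point used earlier;
\item[(d)] a revealed value of $\xi$ exceeds $10\sqrt{b\ell}$ in modulus.
\end{enumerate}

\emph{Step 2: if stage $n$ is completed, then $x^{n+1}$ is one of the $y_j$.} We argue by induction. Put $s=|\nabla f(x^n)|$ and $h=h_{(J)}$. By \eqref{eq:elem} and the absence of accidents, $|F-f|\le20a$ at $x^n$ and at every $y_j$. At $x^n$ we also have
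\[
|\langle\nabla F-\nabla f,\nabla f\rangle|\le60\eps(s+\eps),\qquad |\nabla F-\nabla f|\le2\Gamma .
\]
Note that $a\le h\eps^2$, $\beta h\le\frac14$ and $\beta h\Gamma^2\le\eps^2/\gamma$. Taylor's formula for $f$ gives
\begin{align*}
F(y_J)-F(x^n)&\le40a-h\big(s^2-60\eps(s+\eps)\big)+\beta h^2(s^2+4\Gamma^2)\\
&\le-h\Big(\tfrac34s^2-60\eps s-\tfrac{104}\gamma\eps^2\Big).
\end{align*}
This is negative, because $s>200\eps/\sqrt\gamma$. So the line search ends at $y_J$ or earlier.

\emph{Step 3: accidents are rare.} By Step 2, the point $x^n$ is separated from all other points used so far. By Lemma \ref{lem:fresh}, $\zeta^n$ is standard Gaussian given the past. Thus $y_j$ is Gaussian of width $h_{(j)}\sigma\ge\tau$, and $y_j-y_{j'}$ is Gaussian of width at least $(1-\gamma)\tau\ge9$. Lemma \ref{lem:typ} controls (b), and \eqref{eq:sep} controls (c). If (c) does not occur, the values $\xi(y_j)$ are conditionally independent $N(0,b)$ variables. Gaussian tails control (a) and (d). In $T$ stages we use at most $M^8$ points, so an accident has probability at most $M^{-40}$.

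\emph{Step 4: the gain per step.} Given the past and $\zeta^n$, each $F(y_j)$ has density at most $1/(\sigma\sqrt b)$. Hence
\begin{equation}\label{eq:anti}
\PP\big(\text{stage $n$ is completed and }F(x^n)-F(x^{n+1})\le t\ \big|\ \text{past}\big)\le\frac{Jt}{\sigma\sqrt b}.
\end{equation}
Take $t_1=\sigma\sqrt b/(2J)$. Among the first $T$ stages, the number completed with gain at most $t_1$ is dominated by a binomial $(T,\frac12)$ variable. It is below $3T/4$ except with probability $e^{-T/8}\le M^{-12}$. The total gain of the completed stages is at most $\Delta+40a$, so at most $T/4$ of them gain more than $t_1$. Therefore the procedure stops before $T$ stages are completed. Barring accidents, this gives \eqref{eq:target}.

By \eqref{eq:anti} with $t=\sigma M^{-20}$, all gains exceed $M^{-21}$, except with probability $M^{-12}$. Along the orbit, $|\nabla f|^2\le2\beta(f-\inf f)\le2\beta(\Delta+40a)$. Hence $h_0|\nabla F|^2\le M^9$, and the last assertion follows.
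\end{proof}

\subsection{Global convergence of the swarm}
From now on let
\begin{equation}\label{eq:N}
N\ge M^{9+11p+30/q}.
\end{equation}

\begin{lemma}\label{lem:light}
With probability at least $1-M^{-4}$, the following holds during the first $M^8$ iterations: every agent that has not yet been the leader has $\lambda\wm^q\le M^{-30}$.
\end{lemma}

\begin{proof}
Group the agents in disjoint pairs. By \eqref{A3} and Hoeffding's inequality, at least $N/8$ pairs start with $|x-x'|_\infty\ge4$, except with probability $e^{-N/C}$. For such a pair, $\xi(x)-\xi(x')$ is Gaussian with variance at least $2$. So $|F(x)-F(x')|\le\sigma M^{-5}$ has probability at most $M^{-5}$. By Markov's inequality, at least $N/16$ pairs have a larger gap, except with probability $2M^{-5}$.

On the other hand, $|g|\le L\tau^2d/2$, so on the event \eqref{eq:size} we have $F^0_{\max}-F^0_{\min}\le2M^4$. The higher agent of each of these pairs therefore has $\eta^0\ge M^{-11}$. Thus $S\ge NM^{-11p}/16$, and Lemma \ref{lem:mass} applies.
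\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{A1}--\eqref{A3} and \eqref{eq:N}, and run SBGD on $F=F_0+\sigma\xi$, with any $\lambda\in(0,1)$. Let $T$ be given by \eqref{eq:T}. With probability at least $1-1/M$:
\begin{enumerate}
\item[(i)] Within $T$ iterations, at least $N/5$ agents visit a point $x$ with
\[
|\nabla f(x)|\le C\eps,\qquad |F(x)-f(x)|\le20a .
\]
\item[(ii)] If the blur $f$ is $\mu$-strongly convex, with $\mu\ge1/M$, then for all $n\ge T$,
\[
F^n_{\min}-\min_{\R^d}F\le C\,\frac{\eps^2}\mu .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Call an agent \emph{good} if it starts at a typical point and its massless orbit satisfies the conclusion of Proposition \ref{prop:massless}. At least $2N/5$ agents start at typical points, except with probability $e^{-N/C}$. By Markov's inequality, at most $N/10$ of these fail to be good, except with probability $10M^{-11}$. No independence between the orbits is needed here.

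Up to iteration $T$, at most $2(T+1)\le N/10$ agents lead or are removed. Consider any other good agent, on the event of Lemma \ref{lem:light}. It rejects every trial step that its massless orbit rejects. It accepts the step that this orbit takes, since that step satisfies \eqref{eq:armijo} with $\lambda'=M^{-30}$. So the agent follows its massless orbit until \eqref{eq:target} holds.

(ii) Let $x_f$ minimize $f$. By \eqref{A2}, $a\le\eps^2/\beta\le\eps^2/\mu$. At a point given by (i),
\[
F(x)\le f(x_f)+\frac{|\nabla f(x)|^2}{2\mu}+20a\le f(x_f)+C\frac{\eps^2}\mu .
\]
It remains to bound $F$ from below. As in Lemma \ref{lem:typ}, for every $x$,
\[
g(x)\ge\E g(x+\tau\zeta)-G\tau\sqrt d\ge-\tfrac12\beta\tau^2d-G\tau\sqrt d\ge-2\tau\Gamma^2/\sigma .
\]
Strong convexity gives $|x_f|\le3M$. On the event \eqref{eq:size} it follows that
\[
\sigma|\xi(x)|\le C\sigma d+\tfrac\mu2|x-x_f|^2 ;
\]
the first term suffices for $|x|\le M^{10}$, and the second elsewhere. Finally, $\sigma d\le\tau\Gamma^2/\sigma\le\eps^2/\mu$. Hence $F\ge f(x_f)-C\eps^2/\mu$ everywhere.
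\end{proof}

\begin{remark}
The error depends on the initial distance only through $\log M$. For an example, let $F_0(x)=u(x)+\sum_iw_i(x_i)$, with $2\mu\le\nabla^2u\le C\mu$ and $\mu$ small. The $w_i$ may be arbitrary functions with $|w_i|,|w_i'|,|w_i''|\le1$. Local minima can occur up to heights of order $d/\mu$. The blur is $\mu$-strongly convex for $\tau=\mu^{-1/2}$. If $C\sqrt\mu\le\sigma\le1$, $h_0\ge\tau/\sigma$ and $d\ge\ell/\mu^2$, then the error is $O(d/(\sigma\sqrt\mu))$. Periodic ripples need only a logarithmic $\tau$, as we now show.
\end{remark}

\section{High-dimensional problems --- the Rastrigin function}\label{sec:rast}

After a change of scale, the Rastrigin functions take the form
\begin{equation}\label{eq:rast}
F_0(x)=\sum_{i=1}^d\Big(\frac\mu2x_i^2+1-\cos x_i\Big).
\end{equation}
The global minimizer is $0$. In this section subscripts denote coordinates.

\subsection{Non-communicating agents are pinned}
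The condition \eqref{eq:armijo} demands a fixed amount of descent for each period crossed. A gentle slope cannot supply it.

\begin{lemma}\label{lem:pin}
Let $F=F_0+w$, let $h_0,R\ge1$, and assume $\mu R\le\lambda/(100h_0)$. Consider gradient steps of sizes at most $h_0$ that satisfy \eqref{eq:armijo} with $\lambda'=\lambda$, starting from $|x^0|_\infty\le R$. If $|w|\le d$ and $|\nabla w|_\infty\le\frac18$ at all iterates, then
\[
F(x^n)\ge F(x^0)-5d\qquad\text{for all }n .
\]
\end{lemma}

\begin{proof}
Let $E=\{t:|t|\le2R,\ \operatorname{dist}(t,\pi\mathbb Z)\ge1\}$ and $\Phi(t)=\int_0^t\mathbf 1_E$. Suppose that a step moves coordinate $i$ from $t$ to $t'=t-hu$, where $u=\partial_iF$. We claim that
\begin{equation}\label{eq:toll}
hu^2\ge\frac{|\Phi(t')-\Phi(t)|}{4h_0}.
\end{equation}
If $|t'-t|\ge\frac14$, this follows from $hu^2=|t'-t|^2/h$. Otherwise, either $\Phi(t')=\Phi(t)$, or $t$ is within $\frac14$ of $E$. In the latter case $|u|\ge\sin\frac34-3\mu R-\frac18\ge\frac14$, so $hu^2\ge|t'-t|/4$. This proves \eqref{eq:toll}.

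Put $r_i=\min\{|x_i^n-x_i^0|,R\}$. Since $E$ fills more than a third of each period, $|\Phi(x_i^n)-\Phi(x_i^0)|\ge(r_i-\pi)/3$. Also $(x_i^0)^2-(x_i^n)^2\le2Rr_i$. Summing \eqref{eq:armijo} and \eqref{eq:toll}, we obtain
\[
\frac\lambda{12h_0}\Big(\sum_ir_i-\pi d\Big)\le F(x^0)-F(x^n)\le\mu R\sum_ir_i+4d .
\]
Hence $\sum_ir_i\le60h_0d/\lambda$, and the right side is at most $5d$.
\end{proof}

\subsection{SBGD compared with GD(BT)}
For definiteness take
\[
\mu=d^{-1/5},\qquad B=d^{1/6},\qquad \sigma=(\log d)^{-3},\qquad h_0=(\log d)^4,\qquad k=\lceil200\log d\rceil .
\]
Let $\rho_0$ be uniform on the cube $Q_0=[-B-6\pi,-B+6\pi]^d$. As in the shifted tests of \cite{LTZ}, it is six periods wide and does not contain the minimizer. We use $M=d^2$.

On the event \eqref{eq:size}, every descent from $Q_0$ stays in the ball $|x|\le d$, because $F$ is larger outside this ball than on $Q_0$. In the ball,
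\begin{equation}\label{eq:small}
\sigma|\xi|=o(d),\qquad \sigma|\nabla\xi|_\infty=O(\log^{-2}d),\qquad \sigma\|\nabla^2\xi\|=O(\log^{-1}d).
\end{equation}
So the perturbation does not remove the wells. Each cube $2\pi z+[-1,1]^d$ with $z\in\mathbb Z^d$ and $2\pi\mu|z|_\infty\le\frac12$ contains a local minimum of $F$.

\begin{theorem}\label{thm:rast}
Let $F=F_0+\sigma\xi$ with $F_0$ as in \eqref{eq:rast}, let $d$ be large, and let $N\ge d^{18+22p+60/q}$. With probability at least $1-1/d$:
\begin{enumerate}
\item[(i)] Every GD(BT) trajectory from every point of $Q_0$ satisfies
\[
F(x^n)-\min F\ge\tfrac14d^{17/15}\qquad\text{for all }n .
\]
This remains true for any other parameters with $\lambda/\max\{h_0,1\}\ge200d^{-1/30}$.
\item[(ii)] After polynomially many iterations, SBGD satisfies
\[
F^n_{\min}-\min F\le Cd\log^4d .
\]
\item[(iii)] Let $n_*$ be the first $n$ with $B(1-h_0\mu)^n\le d^{-1/30}$. The unweighted barycenter $\bar x$ of the SBGD agents at time $n_*$ satisfies
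\[
|\bar x|_\infty\le2d^{-1/30}.
\]
\end{enumerate}
\end{theorem}

By (iii), the gradient flow of $F_0$ from $\bar x$ converges to its exact global minimizer. Averaging followed by local descent was proposed in \cite[\S8.3]{LTZ}, where the average is taken over the outputs of independent runs.

\begin{proof}
(i) On $Q_0$ we have $F\ge\frac13d^{17/15}$, while $\min F\le F(0)\le d$. Apply Lemma \ref{lem:pin} with $R=2B$, using \eqref{eq:small}.

\smallskip
(ii) Take $\tau=h_0\sigma=\log d$. Then $\theta=e^{-\tau^2/2}$ is \emph{negligible}, that is, smaller than every power of $1/d$. We have
\[
\partial_if=\mu x_i+\theta\sin x_i,\qquad g=-\tfrac12\mu\tau^2d-(1-\theta)\sum_i\cos x_i .
\]
So $f$ is $\frac\mu2$-strongly convex, and \eqref{A1}, \eqref{A2} hold with $L=2$, $\beta=2\mu$, $G=\sqrt d$. Moreover $2\mu h_0d\le\eps^2\le C\mu h_0d$.

By Chebyshev's inequality, $|\sum\cos x_i|$ and $|\sum\sin x_i|$ are both at most $3\sqrt d$ with $\rho_0$-probability at least $\frac89$. In that case $|g|\le a$ and
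\[
|\langle\nabla g,\nabla f\rangle|\le3\mu B\sqrt d+6\pi\mu d+\theta d\le\eps^2 .
\]
Thus \eqref{A3} holds, and Theorem \ref{thm:main} applies.

\smallskip
(iii) Write $h=h_0$ and $r=1-h\mu$, and note that $n_*\le d$. To each agent attach the fixed-step orbit $z^{n+1}=z^n-h\nabla F(z^n)$ from its initial position. We compare it with the chain
\[
X^{n+1}=rX^n-h\sin X^n-\tau\zeta^n,\qquad X^0\sim\rho_0,
\]
where the $\zeta^n$ are independent and the sine acts on each coordinate. Give $X^n$ the height $F_0(X^n)$ plus an independent $N(0,\sigma^2b)$ variable.

Reveal the orbits of two agents, one after the other. Given the past, each new point is either uniform on $Q_0$ or Gaussian of width $\tau$, so \eqref{eq:sep} applies. By Lemma \ref{lem:fresh}, the two orbits and their heights, up to time $n_*$, are within $d^{-100}$ in total variation of two independent copies of the chain.

The coordinates of the chain are independent and identically distributed. Let $U_n$ be one of them. For fixed $s$ and large $d$, Minkowski's inequality gives, by induction,
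\begin{equation}\label{eq:mom}
\|U_n\|_{L^s}\le2/\mu,\qquad \|U_{n+1}-U_n\|_{L^s}\le4h .
\end{equation}
For $n\ge1$, the variable $U_n$ has an independent Gaussian summand of width $\tau$. So the means of $\sin U_n$, $\cos U_n$, $\cos2U_n$ and $U_n\sin U_n$ are negligible. For $n=0$ the first three means vanish, and the last is at most $1$ in modulus. Hence, up to negligible terms, $\E U_n=-Br^n$, and $e_n=\E U_n^2$ satisfies
\[
e_{n+1}=r^2e_n+\tfrac12h^2+\tau^2+O(h)\mathbf 1_{n=0}.
\]
Since $e_0\sim B^2$ and $\mu B^2\gg h$, it follows that $e_n-e_{n+1}=(2+o(1))h\mu B^2r^{2n}$, uniformly for $n<n_*$. The expected drop in height at step $n$ is therefore
\[
(1+o(1))\,d\,h\mu^2B^2r^{2n}\ge\tfrac12hd^{8/15}.
\]
By \eqref{eq:mom}, each coordinate contributes $O(h)$ to the drop of $F_0$, in every $L^s$. A centered sum of $d$ independent such terms has $L^s$ norm at most $C_sh\sqrt d$, by the Marcinkiewicz--Zygmund inequality. The Gaussian part of the heights is smaller still. Take $s=400$. Markov's inequality shows that, with probability at least $1-d^{-11}$, each of the first $n_*$ steps of an orbit lowers $F$ by at least $1$.

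Such an orbit stays in $|x|\le d$, where $h|\nabla F|^2\le d^2$. So its steps satisfy \eqref{eq:armijo} with $\lambda'=M^{-30}$. By Lemma \ref{lem:light}, the agent follows this orbit unless it leads or is removed. By Markov's inequality, all but a fraction $2d^{-5}$ of the agents do so, except with probability $O(d^{-6})$.

Let $A_i$ be the average, over all $N$ orbits, of $z_i^{n_*}$ truncated to $[-d,d]$. All agents lie in $|x|\le d$, so $\bar x_i=A_i+O(d^{-4})$. The comparison with two independent chains, together with \eqref{eq:mom}, gives
\[
\E A_i=-Br^{n_*}+O(d^{-5}),\qquad \operatorname{Var}A_i\le d^2/N+O(d^{-98}).
\]
Chebyshev's inequality and a union bound over $i$ finish the proof.
\end{proof}

\begin{remark}
For the class of losses in Theorem \ref{thm:main}, the error in (ii) is optimal up to the logarithms. Subtract from \eqref{eq:rast} a smooth bump of height $10d$ and radius $\sqrt d$, centered at a point $z$ with $|z|\le\sqrt{d/\mu}$. This changes $L$ and $G$ by constant factors and the blur by a negligible amount, so (ii) still holds. But now every point within $d$ of the minimum value lies in the bump. There are at least $(2\sqrt\mu)^{-d}$ disjoint positions for the bump. Any algorithm therefore needs exponentially many evaluations to find it.
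\end{remark}

\section{One-dimensional problems --- communication as information}\label{sec:maze}

Can communication always be replaced by a good private rule for the masses? We show that it cannot. As in separation results for evolutionary algorithms, such as \cite{LS}, the landscape is designed for the purpose.

\begin{theorem}\label{thm:maze}
Fix $\lambda,\gamma,h_0,p,q$. For every $K\ge1$ there are $2^K$ smooth coercive functions on $\R$ and an absolutely continuous law $\rho_0$ with the following properties.
\begin{enumerate}
\item[(i)] On each function, SBGD with $N\ge CK^{p+1}$ agents converges to the global minimizer with probability at least $1-Ce^{-N/C}$.
\item[(ii)] Suppose instead that each agent chooses its relative masses in $[0,1]$ by any randomized rule, based on its own trajectory and line searches. Then on one of the functions, the probability that some agent converges to the global minimizer is at most $N2^{-K}$.
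\end{enumerate}
\end{theorem}

\begin{proof}
By rescaling $F$ we may assume $h_0=1$. The functions are indexed by $\omega\in\{0,1\}^K$. Let $W=\lceil CK^p\rceil$, $n_0=K(W+2)$ and $v=(4n_0)^{-1/2}$. Divide the times $0,\dots,n_0-1$ into $K$ stages. Each stage has $W$ \emph{waiting} times followed by two more times.

\emph{The landscape.} A \emph{pad} is an interval, of a very small common length, on which $F$ is affine. Its height is the value at its center, and its speed is $-F'$. We place three \emph{lanes} of pads far apart on the line. In each lane, pad $n$ has position $nv$, speed $v$ and height $\Lambda_n-2nv^2$. In stage $t=1,\dots,K$ the levels $\Lambda_n$ are as follows:
\begin{itemize}
\item in the \emph{ballast} lane, $0$;
\item in the \emph{runner} lane, $-4t$;
\item in the \emph{guide} lane, $-4t+2\omega_t-1$ at the waiting times, and $-4t-2$ at the last two times.
\end{itemize}
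The runner lane forks once in each stage. Let $n$ be the last waiting time of stage $t$, and let $H$ be the height of pad $n$. Replace pads $n+1$ and $n+2$ by these four pads:
\[
\begin{array}{c|cccc}
 & P & Q & P' & Q'\\ \hline
\text{position} & (n+1)v & (n+\gamma)v & (n+2)v & (n+1+\gamma)v\\
\text{height} & H-\lambda v^2/2 & H-2v^2 & H-4v^2 & H-4v^2
\end{array}
\]
Both $P$ and $Q$ have speed $v$. The \emph{open} pad is $Q'$ if $\omega_t=1$, and $P'$ if $\omega_t=0$. Its speed is its distance to pad $n+3$. The other one has speed $0$.

In the ballast and guide lanes, pad $n_0$ keeps the previous level and has speed $0$. In the runner lane it is replaced by the bottom of a well, with a single critical point and minimum value $-4K-10$. Extend $F$ smoothly and coercively, with $F\ge-4K-5$ outside this well. Let $\rho_0$ be uniform on the three pads numbered $0$.

Away from the forks, an agent on a pad accepts $h=1$ whatever its mass, and keeps its offset from the center. At a fork it moves to $P$ if $\wm^q\le\frac12$, and otherwise to $Q$. It then moves to $P'$ or $Q'$, respectively.

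\emph{Proof of} (ii). What a runner observes up to its choice at fork $t$ does not depend on $\omega_t,\dots,\omega_K$. So for a given initial position and given private randomness, it passes all forks for at most one $\omega$. The other agents never leave their lanes. Average over $\omega$ and sum over the agents.

\emph{Proof of} (i). With the stated probability, each lane receives between $0.3N$ and $0.4N$ agents. Since $0.3N>n_0+1$, only ballast agents are removed up to time $n_0$. Call the agent with the largest offset in a lane its \emph{front} agent. We show by induction that the front runner passes every fork.

During the waiting times of stage $t$, the leader is the front runner if $\omega_t=1$, and the front guide if $\omega_t=0$. At the last two times it is the front guide. No other agent leads before time $n_0$.

At the waiting times, each agent off the leader's pad is at least $\frac12$ above the leader, and so has $\eta\ge1/(14K)$. At the fork these agents therefore have total mass at most $\delta=\exp(-W(14K)^{-p})$. The other agents on the leader's pad have never led, and have total mass at most $0.4$. Choose the constant in $W$ so that $\delta\le0.1$ and $(2\delta)^q\le\frac12$. Then the leader has mass at least $\frac12$.

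If $\omega_t=1$, the front runner has $\wm=1$ and moves to $Q$. If $\omega_t=0$, it has $\wm\le2\delta$ and moves to $P$. In both cases it reaches the open pad.

Hence $F^{n_0}_{\min}<-4K-5$. The last surviving agent is no higher than this, and it follows GD(BT). Its limit points are critical points, and the only critical point at such a height is the global minimizer.
\end{proof}

\end{document}
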